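# Loop-Free and Congestion-Free Migration of Service Chain Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service chain networks route and offload packets by hop-by-hop splitting fractions, which must be changed while traffic is running. Loop-free fractions are required in practice, and interpolating along a geodesic keeps the load under control. However, the geodesic between two loop-free strategies may contain loops, and nodes do not update simultaneously. In this paper, we show that both guarantees can be kept at once, without version tags on packets. We assume fixed input rates and splittable traffic, and we measure the steady-state load of every mixed configuration. If two loop-free strategies have routes of at most $h$ steps and all capacities exceed their loads by a factor $1+\varepsilon$, then $O(hH^8/\varepsilon^3)$ asynchronous rounds take one to the other with no loop and no overload. Here $H$ is logarithmic in the network size, the chain length, the demand-to-capacity ratio and $1/\varepsilon$. Loop freedom alone can require $h$ rounds, so for fixed $\varepsilon$ the bound is optimal up to the factor $H^8$.

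## I. Introduction

In collaborative edge computing, an application is a chain of tasks that can be executed at different nodes. Zhang, Liu and Yeh [1] describe such a network by local fractions. For each application and stage, a node splits its traffic among its neighbors and its own CPU. Following Gallager [2], their algorithm uses only *loop-free* fractions. They also observe that when all traffic is positive, the total cost is convex along a *geodesic*, obtained by interpolating the flows of two strategies linearly and converting the result back to fractions.

These two features of [1] are in conflict. The geodesic between two loop-free strategies uses every link that either of them uses, so it can have loops at all interior points. It also assumes that all nodes move in lockstep. This leads to the following question.

*Can a network follow the geodesic between any two loop-free strategies while remaining loop-free, when nodes update in arbitrary order? How many rounds does this take?*

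The question arises whenever an operator installs a precomputed strategy, for example before taking a server out of service. Known methods address the two requirements separately. Updating nodes in order of their distance from the destination prevents loops, but can overload links. Shifting traffic gradually prevents overload, but the known round bounds rely on tunnels or version tags to keep old and new traffic apart.

We show that with splittable traffic and some spare capacity, meeting both requirements takes nearly the same worst-case number of rounds as preventing loops. We remove the loops from each point of the geodesic by solving a convex flow problem. The main difficulty is that the solution can move about $h$ times faster than the geodesic, where $h$ is the route length, and that asynchrony errors accumulate along a route. We prove that these two losses do not multiply.

Our contributions are:

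- We construct a loop-free asynchronous schedule between any two loop-free strategies. Its steady-state loads exceed those of the geodesic by at most a factor $1+\varepsilon$ and a small additive term.
- With capacity margin $\varepsilon$, the schedule is congestion-free and has $O(hH^8/\varepsilon^3)$ rounds. The network size enters only through $h$ and the logarithm $H$, and topologies and numbers of applications are arbitrary.
- We show that the classical lower bounds of $h$ and $1/\varepsilon$ rounds hold in this model. Our bound is therefore nearly optimal in $h$. We do not claim that its powers of $H$ and $1/\varepsilon$ are optimal.

Section II reviews related work, and Section III gives the model and the lower bounds. Section IV states the main results. Section V constructs the schedule, and the Appendix proves the lemmas.

## II. Related Works

**Loop-free updates.** Consistent network updates are surveyed in [3]. Ordered updates [4], [5] replace one routing tree by another without loops, in a number of rounds bounded by the depth of the new tree. Linearly many rounds can be necessary [6], and deciding whether two rounds suffice is NP-complete [7]. These results do not control the load. The blocking rule of [1], [2] keeps a descent algorithm loop-free, but it is not designed to reach a prescribed strategy.

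**Congestion-free updates.** The closest earlier result is that of SWAN [8]: with a fraction $\varepsilon$ of spare capacity, linear interpolation is congestion-free in about $1/\varepsilon$ rounds. There, traffic is split among tunnels at the source. Related schemes [9], [10] likewise keep old and new traffic apart, for instance by the version tags of [11]. For unsplittable flows without tags, a loop-free and congestion-free schedule need not exist, and deciding whether one exists is NP-hard [12]. The effect of extra capacity in that setting is studied in [13].

We use the interpolation idea of [8], but traffic that meets at a node in the same state must share one set of fractions. To our knowledge, no general round bound with both guarantees was known in this setting, even without computation.

**Techniques.** Entropy regularization of routing appears in [14]. Our level-set argument is a form of region growing [15], close to the conductance bounds for electrical flows in [16]. Lemma 3 is a discrete Caccioppoli inequality, and Lemma 4 uses the argument of Khas'minskii's lemma [17]. All the estimates that we need are proved below.

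## III. Migration of Service Chain Strategies

### A. Network Model

**States and strategies.** We use the model of [1] on a directed graph $(\mathcal V,\mathcal E)$. Application $a$ has $K_a\ge0$ tasks, a destination $d_a$, and fixed input rates $r_i(a)$. A packet is in *state* $(i,k)$ if it is at node $i$ and has completed $k$ tasks. Packets enter at stage $0$ and leave at the terminal state $o=(d_a,K_a)$. A *link arc* leads from $(i,k)$ to $(j,k)$ for $(i,j)\in\mathcal E$. A *CPU arc* leads from $(i,k)$ to $(i,k+1)$.

A *strategy* $\phi$ gives each nonterminal state of each application a probability distribution on its outgoing arcs, called its *row*. The *support* of $\phi$ is the set of arcs with positive fractions. The strategy is *loop-free* if its support is acyclic for every application, including at states that carry no traffic. A packet then follows a random walk that ends at $o$.

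**Loads and cost.** Let $f_e$ be the packet rate on arc $e$, and let $t_x$ be the total rate leaving state $x$. A *resource* $\ell$ is a link or a CPU. Each arc $e$ places a load $L_e$ per packet on one resource, where $L_e$ is a packet size or a computation workload. The load and the total cost are
$$F_\ell=\sum_a\ \sum_{e\text{ of }a\text{ using }\ell}L_ef_e,\qquad T=\sum_\ell D_\ell(F_\ell),$$
where each $D_\ell$ is nondecreasing and convex.

**Rounds.** A *schedule* from $\phi^0$ to $\phi^1$ is a finite sequence of strategies with these endpoints. A *round* is a step between consecutive strategies. A *hybrid* of a round takes each row from either of its two strategies. This covers every order in which nodes may apply their updates.

A schedule is *loop-free* if all its hybrids are loop-free. It is *congestion-free* for capacities $\mu_\ell>0$ if every hybrid has $F_\ell\le\mu_\ell$ for all $\ell$. As in the quasi-static model of [1], these are steady-state loads. We do not model packets in flight.

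**Parameters.** Fix loop-free strategies $\phi^0,\phi^1$, with flows $f^0,f^1$ and loads $F^0,F^1$.

| Symbol | Meaning |
|---|---|
| $N$ | $\lvert\mathcal V\rvert(1+\max_aK_a)$, a bound on the number of states per application |
| $h$ | largest number of arcs on a path in the support of $\phi^0$ or of $\phi^1$; $h\le N$ |
| $U$ | union of the two supports, which may contain cycles |
| $W_\ell$ | $\sum_a\big(\sum_ir_i(a)\big)\sum_{e\in U\text{ of }a\text{ using }\ell}L_e$ |

Thus $W_\ell$ is the load that $\ell$ would carry if every packet used every arc of its application in $U$ once. The *geodesic* of [1] has flows $f(s)=(1-s)f^0+sf^1$ and fractions $f_e(s)/t_x(s)$, where $x$ is the tail of $e$. We say that the endpoints have *margin* $\varepsilon$ if $(1+\varepsilon)\max(F^0_\ell,F^1_\ell)\le\mu_\ell$ for every $\ell$.

### B. Two Obstacles

The following examples are fractional versions of those in [6] and [8]. Both use pure forwarding, $K_a=0$, and unit packet sizes.

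**Proposition 1.**

(a) *For every $h\ge2$ there is an instance with $N=h+1$, margin $1$, and $W_\ell\le\mu_\ell$, in which every interior point of the geodesic has a loop and every loop-free schedule has at least $h$ rounds.*

(b) *For every $\varepsilon>0$ there is an instance with $h=2$ and margin $\varepsilon$ in which every congestion-free schedule has at least $1/\varepsilon$ rounds. With margin $0$, there may be no such schedule.*

*Proof.* (a) Take the ring $d,1,\dots,h,d$, with unit input at nodes $1,\dots,h$ and capacities $2h$. Let $\phi^0$ send everything forward and $\phi^1$ send everything backward. For $0<s<1$, the geodesic uses both arcs between nodes $1$ and $2$.

Let $\tau_i$ be the first round after which node $i$ uses its backward arc. For $i\ge2$, node $i-1$ cannot be using its forward arc at the start of round $\tau_i$, since a hybrid would then contain a loop. It therefore already uses its backward arc, so $\tau_{i-1}<\tau_i$. Hence $\tau_h\ge h$.

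(b) Two unit-rate applications must exchange two disjoint two-hop paths of capacity $1+\varepsilon$. Let $u$ and $v$ be their fractions on the first path. In a round from $(u,v)$ to $(u',v')$, we need
$$\max(u,u')+\max(v,v')\le1+\varepsilon,\qquad 2-\min(u,u')-\min(v,v')\le1+\varepsilon.$$
Adding gives $|u-u'|+|v-v'|\le2\varepsilon$. The total change must be at least $2$. ∎

## IV. Following the Geodesic Without Loops

**Theorem 1.** *Let $\phi^0,\phi^1$ be loop-free, let $0<\varepsilon\le1$, and let $H\ge10+\ln(N/\varepsilon)$. There is a loop-free schedule from $\phi^0$ to $\phi^1$ that uses only arcs of $U$ and has*
$$R=O(hH^8/\varepsilon^3)$$
*rounds. There are also numbers $0=s_1\le\dots\le s_R=1$ such that every hybrid of round $j$ satisfies*
$$F_\ell\le(1+\varepsilon)\big((1-s_j)F^0_\ell+s_jF^1_\ell\big)+\mathrm e^{-H}W_\ell\quad\text{for all }\ell.\tag{1}$$
*The implied constant is absolute.*

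Since only arcs of $U$ are used, the schedule never runs a task at a node where neither endpoint would run it. The proof is in Section V-E.

**Theorem 2.** *Suppose that loop-free strategies $\phi^0,\phi^1$ have margin $\varepsilon\in(0,1]$. Let $\Gamma=\max(1,\max_\ell W_\ell/\mu_\ell)$ and $H=11+\ln(N\Gamma/\varepsilon)$. Then there is a schedule between them with $O(hH^8/\varepsilon^3)$ rounds that is both loop-free and congestion-free.*

*Proof.* Apply Theorem 1 with $\varepsilon/2$. The first term of (1) is at most $\frac{1+\varepsilon/2}{1+\varepsilon}\mu_\ell\le(1-\varepsilon/4)\mu_\ell$. The second is at most $\varepsilon\mu_\ell/4$. ∎

For fixed $\varepsilon$ and polynomially bounded $\Gamma$, Theorem 2 and Proposition 1(a) determine the worst-case number of rounds as $h$, up to a factor polylogarithmic in $N$.

Theorem 1 also carries the geodesic convexity of [1] over to loop-free, asynchronous operation, up to the stated slack. By (1) and convexity, every hybrid of round $j$ satisfies
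$$\sum_\ell D_\ell\!\left(\frac{(F_\ell-\mathrm e^{-H}W_\ell)^+}{1+\varepsilon}\right)\le(1-s_j)T(\phi^0)+s_jT(\phi^1).$$
This does not require positive traffic at every state.

## V. The Migration Schedule

### A. Overview

We treat the applications separately. They share only the parameters $h,H,\varepsilon$ and the round counter. Fix one application, scale its total input to at most $1$, and discard all arcs outside $U$. Set
$$\delta=\varepsilon/10,\qquad \nu=\mathrm e^{-3H},\qquad p=2H/\delta,\qquad Z=200\,phH^2,\qquad M=6pZ,$$
$$Y=\frac1{80p\sqrt H},\qquad \Delta=\frac{Y}{384MH}.$$
The assumption on $H$ gives $N/\varepsilon\le\mathrm e^{H-10}$, $p\le\mathrm e^{2H}$ and $Z\le\mathrm e^{2H}$. Also $1/\Delta=O(hH^{13/2}/\varepsilon^3)$.

Add a fictitious input $\nu$ at every nonterminal state, and call the resulting input $\rho$. Its total $|\rho|$ is at most $2$. For any loop-free strategy, the true flow is at most the flow for $\rho$, so it suffices to bound the latter.

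Let $c^0,c^1$ be the flows of $\phi^0,\phi^1$ for input $\rho$. For $\theta\in\mathbb R$, put
$$s(\theta)=\frac1{1+\mathrm e^{-\theta}},\qquad c(\theta)=(1-s(\theta))c^0+s(\theta)c^1.$$
The flow $c(\theta)$ is positive on $U$, and at most $2$ units of it leave any state. Moreover,
$$c_e(\theta)\le f_e(s(\theta))+N\nu,\qquad |\ln c_e(\theta')-\ln c_e(\theta)|\le|\theta'-\theta|.\tag{2}$$

We write $e^-$ and $e^+$ for the tail and head of an arc. For a function $u$ on states, let $\nabla u_e=u(e^-)-u(e^+)$.

### B. Removing the Loops

Let $\Phi$ be a primitive of the increasing function
$$\pi(z)=6H+\ln z+z^p.$$
Let $q=q(\theta)$ minimize $\sum_ec_e\Phi(q_e/c_e)$ over nonnegative flows with input $\rho$. The constant in $\pi$ makes circulation expensive. The logarithm makes the solution stable, and the power keeps $q$ from exceeding $c$ by much.

The objective is strictly convex and coercive, $c$ is a positive feasible point, and $\pi(0+)=-\infty$. The minimizer is therefore unique and positive. Lagrange multipliers give a potential $y$ with $y(o)=0$ and
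$$\pi(z_e)=\nabla y_e,\qquad z_e:=q_e/c_e.\tag{3}$$

Let $t_x\ge\nu$ now denote the outflow of $q$ at $x$, and let $\psi_e=q_e/t_{e^-}$. Call an arc *heavy* if $\nabla y_e\ge2$, and *light* otherwise. Let $\hat\psi(\theta)$ be obtained from $\psi(\theta)$ by deleting the light arcs and renormalizing each row. It is loop-free because $y$ decreases along its arcs.

We write $\mathbb E_x$ for expectation over the $\psi$-walk started at $x$. Sums and products inside it run over the steps of the walk. Put $\kappa_e=1+2pz_e^p$.

**Lemma 1.** *For every $\theta$ and every nonterminal state $x$:*

(a) *The light arcs leaving $x$ satisfy $\sum\psi_e(1+|\nabla y_e|)\le45\mathrm e^{-3H}$.*

(b) *We have $0\le y(x)\le Z$, and $q\le\mathrm e^{\delta}c$.*

(c) *The $\psi$-walk reaches $o$ almost surely, and $q$ is its flow for input $\rho$. Moreover, $\kappa_e\le M$ for every arc, and $\mathbb E_x\sum\kappa_e\le M$.*

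*Proof.* See Appendix B. ∎

### C. Stability

Let $|\theta'-\theta|\le\Delta$, and use primes for quantities at $\theta'$. We first show that the potential moves little.

**Lemma 2.** *We have $|y'(x)-y(x)|\le Y$ at every state.*

*Proof.* See Appendix C. ∎

It follows that an arc that is heavy at either $\theta$ or $\theta'$ has $\nabla y_e\ge2-2Y>0$. Every hybrid of $\hat\psi(\theta)$ and $\hat\psi(\theta')$ is therefore loop-free.

Lemma 2 also bounds the change on each single arc. This alone would let errors grow with the length of a route. The next lemma shows that the squared changes along a whole route add up to little more than the bound for one arc.

**Lemma 3.** *Let $\omega_e=q'_e/q_e-1$. Then $|\omega_e|\le4Y$ for every arc, and $\mathbb E_x\sum\omega_e^2\le384Y^2H$ for every $x$.*

*Proof.* See Appendix D. ∎

### D. Asynchronous Updates

The next lemma turns Lemma 3 into a relative bound on each arc, including arcs that few packets use.

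**Lemma 4.** *Let $\tilde\psi$ be any hybrid of $\psi(\theta)$ and $\psi(\theta')$. Start its walk from the distribution $\rho/|\rho|$. Let $\tilde P_e$ be the probability that the walk uses $e$ and reaches $o$. Then*
$$|\rho|\tilde P_e\le\mathrm e^{2\delta}\big(q_e(\theta)+2\mathrm e^{-2H}\big).$$

*Proof.* See Appendix E. ∎

Near the endpoints no arc has to be reversed, and a cruder estimate suffices.

**Lemma 5.** *Let two strategies be supported in one acyclic graph whose paths have at most $h$ arcs. Let $b,b'$ be their flows for input $\rho$. They are joined within this graph by a schedule of $\lceil12Hh/\delta\rceil+2$ rounds, in which every hybrid has flow at most $\mathrm e^{\delta}\max(b_e,b'_e)+\mathrm e^{-2H}$ on each arc $e$.*

*Proof.* See Appendix F. ∎

### E. The Schedule and Its Length

Choose a grid $-6H=\theta_0<\dots<\theta_J=6H$ with steps at most $\Delta$, where $J=\lceil12H/\Delta\rceil$. Let $\psi^{\rm first}$ be $\hat\psi(\theta_0)$ restricted to the support of $\phi^0$ and renormalized. Define $\psi^{\rm last}$ in the same way from $\hat\psi(\theta_J)$ and $\phi^1$.

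> **Algorithm 1: Loop-free migration**
> 1. Move from $\phi^0$ to $\psi^{\rm first}$ by Lemma 5.
> 2. Install $\hat\psi(\theta_0),\dots,\hat\psi(\theta_J),\psi^{\rm last}$, one per round.
> 3. Move from $\psi^{\rm last}$ to $\phi^1$ by Lemma 5.

*Proof of Theorem 1.* The number of rounds is $J+O(hH/\varepsilon)=O(hH^8/\varepsilon^3)$, and it is the same for all applications.

*Deleted arcs.* At $\theta_0$, the arcs leaving a state outside the support of $\phi^0$ carry at most $2\mathrm e^{-6H}$ of $c$. By Lemma 1(b), their total $\psi$-fraction is at most $3\mathrm e^{-3H}$. The same holds at $\theta_J$ for $\phi^1$. With Lemma 1(a), every row used in step 2 arises from a row of some $\psi(\theta_j)$ by deleting mass at most $48\mathrm e^{-3H}$. In particular, all these rows are well defined.

A path in a loop-free strategy has at most $N$ arcs. Renormalization therefore raises its probability by a factor of at most
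$$(1-48\mathrm e^{-3H})^{-N}\le\mathrm e^{\delta}.\tag{4}$$

*Middle rounds.* Every hybrid of $\hat\psi(\theta_j)$ and $\hat\psi(\theta_{j+1})$ is loop-free by Lemma 2. By (4), Lemma 4 and Lemma 1(b), its flow on $e$ is at most
$$\mathrm e^{4\delta}\big(c_e(\theta_j)+2\mathrm e^{-2H}\big).$$
We assign the value $s(\theta_j)$ to this round.

*Initial and final rounds.* A hybrid of $\psi^{\rm first}$ and $\hat\psi(\theta_0)$ uses only arcs that are heavy at $\theta_0$, so it is loop-free. By (4), its flow on $e$ is at most
$$\mathrm e^\delta q_e(\theta_0)\le\mathrm e^{2\delta}(c^0_e+2\mathrm e^{-6H}).$$
This bound applies to $\psi^{\rm first}$ itself. Apply Lemma 5 within the support of $\phi^0$. Every hybrid of step 1 is then loop-free and has flow at most $\mathrm e^{4\delta}(c_e^0+2\mathrm e^{-2H})$. We assign $s=0$ to all these rounds. The final rounds are symmetric, with $s=1$.

*Loads.* Use $c_e\le f_e(s)+N\nu$, which also holds at $s=0$ and $s=1$, together with $N\nu\le\mathrm e^{-2H}$. Every hybrid of a round with value $s$ has flow at most
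$$\mathrm e^{4\delta}\big(f_e(s)+3\mathrm e^{-2H}\big)\le(1+\varepsilon)f_e(s)+\mathrm e^{-H}$$
on each arc of $U$, and zero elsewhere. Undo the scaling, multiply by $L_e$, and sum over arcs and applications. This gives (1). ∎

## VI. Conclusion

Any two loop-free service chain strategies with a positive capacity margin can be joined by an asynchronous schedule that has no loops and no steady-state overload. For fixed margin, the number of rounds is linear in the route length up to polylogarithmic factors, and this is nearly optimal. The best powers of $H$ and $1/\varepsilon$ remain open. Our lower bound uses long routes within a single stage, so the best dependence on the chain length in a fixed network is also open.

## Appendix

### A. A Level-Set Lemma

Let $S$ be a set of nonterminal states. An arc *touches* $S$ if at least one of its ends is in $S$. For a flow $b$, let $b_{\rm out}$ and $b_{\rm in}$ be the total flow leaving and entering $S$. If $b$ has input $\rho$, then $b_{\rm out}-b_{\rm in}=\rho(S)\ge0$.

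**Lemma 6.** *Let $w_e\ge0$ be weights such that the arcs leaving each nonterminal state have total weight at least $\nu$. Let $u(o)=0$. Suppose that every nonempty set $S=\{u>\tau\}$ with $\tau>0$ satisfies*
$$\sum_{e\text{ leaving }S}\frac{w_e}{\nabla u_e}\ \ge\ \frac1B\sum_{e\text{ touching }S}w_e.$$
*Then $\max u\le2B\ln(1+\sum_ew_e/\nu)$.*

*Proof.* Spread the weight of each arc uniformly over the interval between the values of $u$ at its ends. Use a point mass if these values coincide. Let $V(\tau)$ be the total weight above $\tau$. The function $V$ is nonincreasing and piecewise linear, possibly with downward jumps.

For $0<\tau<\max u$, the weight touching $\{u>\tau\}$ is at least $V(\tau)$ and at least $\nu$. The hypothesis therefore gives $-V'(\tau)\ge(V(\tau)+\nu)/(2B)$ at all but finitely many such $\tau$. Integrate the derivative of $\ln(V+\nu)$ over $(0,\max u)$. ∎

### B. Proof of Lemma 1

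**(a)** By (3), $z_e\le\exp(\nabla y_e-6H)$. For $d<2$ we have $\mathrm e^d(1+|d|)\le3\mathrm e^2$. At most $2$ units of $c$ leave $x$, and $t_x\ge\nu$. The sum is therefore at most $6\mathrm e^2\mathrm e^{-6H}/\nu\le45\mathrm e^{-3H}$.

**(b)** By (a), every nonterminal state has a heavy outgoing arc. Following heavy arcs decreases $y$ and must end at $o$. Hence $y(x)\ge0$.

Let $S=\{y>\tau\}$ with $\tau>0$. Arcs entering $S$ have $\nabla y_e<0$, so they have $z_e\le\mathrm e^{-6H}\le1/p$. Thus
$$q_{\rm out}=\rho(S)+q_{\rm in}\le c_{\rm out}+c_{\rm in}/p\le(1+1/p)\,c_{\rm out}.$$
It follows that the outgoing arcs with $z_e\le1+2/p$ carry at least a fraction $1/(p+2)\ge1/(2p)$ of $c_{\rm out}$. On these arcs, $\nabla y_e\le6H+2/p+\mathrm e^2\le12H$. Therefore
$$\sum_{e\text{ leaving }S}\frac{c_e}{\nabla y_e}\ge\frac{c_{\rm out}}{24pH}.$$

The flow $c$ is a sum of flows on paths to $o$ with at most $h$ arcs. Each path that meets $S$ must leave it. So the arcs touching $S$ carry at most $h\,c_{\rm out}$ in total, and $\sum_ec_e\le2h$.

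Lemma 6, with $w=c$ and $B=24pHh$, gives
$$\max y\le48pHh\ln(1+2h/\nu)\le192phH^2\le Z.$$
If $z_e\ge1$, then $z_e^p\le\nabla y_e\le Z\le\mathrm e^{2H}$. Hence $z_e\le\mathrm e^{2H/p}=\mathrm e^\delta$.

**(c)** Fix $x$, and let $\Sigma$ be the sum of $\psi_e\nabla y_e$ over its heavy outgoing arcs. The bound in (a) is below $0.1$, so $\Sigma\ge1.8$. Summing over all arcs leaving $x$,
$$\sum\psi_e(1+|\nabla y_e|)\le1.5\Sigma+0.1\le2(\Sigma-0.1)\le2\sum\psi_e\nabla y_e.$$
Sum this inequality along the first $n$ steps of the walk, use $y\ge0$, and let $n\to\infty$. We obtain
$$\mathbb E_x\sum(1+|\nabla y_e|)\le2y(x)\le2Z.$$
The walk therefore terminates. Its flow equations have a unique solution, which must be $q$.

Finally, $z_e^p\le1+|\nabla y_e|$, so $\kappa_e\le3p(1+|\nabla y_e|)$. This gives both $\kappa_e\le3p(1+Z)\le M$ and $\mathbb E_x\sum\kappa_e\le6pZ=M$. ∎

### C. Proof of Lemma 2

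Write $v=y'-y$, $c'_e=c_e\mathrm e^{\gamma_e}$ and $z'_e=z_e\mathrm e^{\zeta_e}$. Then $|\gamma_e|\le\Delta$ by (2), and $q'_e=q_e\mathrm e^{\gamma_e+\zeta_e}$. By (3),
$$\nabla v_e=\zeta_e+z_e^p(\mathrm e^{p\zeta_e}-1).$$
Thus $\nabla v_e$ and $\zeta_e$ have the same sign, and
$$|\zeta_e|\le|\nabla v_e|\ \text{ always},\qquad|\nabla v_e|\le\kappa_e|\zeta_e|\ \text{ if }|\zeta_e|\le1/p.\tag{5}$$

Let $S=\{v>\tau\}$ with $\tau>0$. Arcs leaving $S$ have $\zeta_e>0$, and arcs entering it have $\zeta_e<0$. The flows $q$ and $q'$ have the same input, so
$$q'_{\rm out}=q_{\rm out}+q'_{\rm in}-q_{\rm in}\le q_{\rm out}+(\mathrm e^\Delta-1)q_{\rm in}\le\mathrm e^\Delta q_{\rm out}.$$
Consequently,
$$\sum_{e\text{ leaving }S}q_e\zeta_e\le\sum_{e\text{ leaving }S}q_e(\mathrm e^{\zeta_e}-1)\le(\mathrm e^{2\Delta}-1)q_{\rm out}\le3\Delta q_{\rm out}.$$
At least half of $q_{\rm out}$ therefore lies on arcs with $\zeta_e\le6\Delta\le1/p$. By (5),
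$$\sum_{e\text{ leaving }S}\frac{q_e\kappa_e}{\nabla v_e}\ge\frac{q_{\rm out}}{12\Delta}.$$

Sojourns of the $\psi$-walk in $S$ begin at total rate $\rho(S)+q_{\rm in}=q_{\rm out}$. By Lemma 1(c), each sojourn accumulates an expected $\kappa$-sum of at most $M$. Arcs entering $S$ contribute at most $Mq_{\rm in}$ more. Hence the sum of $q_e\kappa_e$ over arcs touching $S$ is at most $2Mq_{\rm out}$. Also $\sum_eq_e\kappa_e\le|\rho|M\le2M$.

Apply Lemma 6 with $w=q\kappa$ and $B=24M\Delta$. Since $M\le6\mathrm e^{4H}$, we have $\ln(1+2M/\nu)\le8H$. Hence
$$\max v\le384MH\Delta=Y.$$
Exchanging $\theta$ and $\theta'$ gives $\min v\ge-Y$. ∎

### D. Proof of Lemma 3

We keep the notation of Appendix C. By Lemma 2 and (5), $|\gamma_e+\zeta_e|\le\Delta+2Y\le3Y$. Hence $|\omega_e|\le4Y$.

**A pointwise inequality.** We claim that
$$\omega_e\nabla v_e\ge\omega_e^2/4-12\kappa_e\Delta^2.\tag{6}$$
If $|\zeta_e|\le2\Delta$, then $|\omega_e|\le4\Delta$ and $|\nabla v_e|\le2\kappa_e\Delta$, which gives (6). Otherwise $\omega_e$, $\zeta_e$ and $\nabla v_e$ have the same sign, and
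$$|\omega_e|\le2|\gamma_e+\zeta_e|\le3|\zeta_e|\le3|\nabla v_e|.$$
This again gives (6).

**A cutoff function with small energy.** Fix a nonterminal state $x$. Let $G(u)$ be the expected number of visits to state $u$ by the $\psi$-walk from $x$. Put $g(u)=G(u)/t_u$, with $G(o)=1$ and $t_o=|\rho|$. The walk uses arc $e$ an expected $q_eg(e^-)$ times. Define
$$I=\sum_eq_e\Big(\sqrt{g(e^-)}-\sqrt{g(e^+)}\Big)^2.$$

We use $(\sqrt\alpha-\sqrt\beta)^2\le\alpha\ln(\alpha/\beta)+\beta-\alpha$, with $0\ln(0/\beta)=0$. Note that $g(e^-)>0$ implies $g(e^+)>0$. The logarithmic terms telescope along the walk:
$$\sum_eq_eg(e^-)\ln\frac{g(e^-)}{g(e^+)}=\ln\frac{g(x)}{g(o)}.$$
Flow conservation gives
$$\sum_eq_e\big(g(e^+)-g(e^-)\big)=1-\sum_{u\ne o}\rho_ug(u)\le1.$$
Since $t_x\ge\rho_xG(x)$, we have $g(x)\le1/\nu$. Also $g(o)\ge1/2$. Therefore
$$I\le1+\ln(2/\nu)\le4H-1.\tag{7}$$

**The energy estimate.** Let $Q=\sum_eq_eg(e^-)\omega_e^2=\mathbb E_x\sum\omega_e^2$. The difference $q'-q$ is a circulation, so $\sum_eq_e\omega_e\nabla(gv)_e=0$. Expanding the product gives
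$$\sum_eq_eg(e^-)\,\omega_e\nabla v_e=\sum_eq_e\,\omega_e\,v(e^+)\big(g(e^+)-g(e^-)\big).$$
By (6) and Lemma 1(c), the left side is at least $Q/4-12M\Delta^2$.

On the right side, use $|v|\le Y$, $|\omega_e|\le4Y$ and
$$|\beta-\alpha|\le2\sqrt\alpha\,|\sqrt\alpha-\sqrt\beta|+(\sqrt\alpha-\sqrt\beta)^2.$$
By the Cauchy–Schwarz inequality, the right side is at most
$$2Y\sqrt{QI}+4Y^2I\le Q/8+12Y^2I.$$
Since $M\Delta^2\le Y^2$, inequality (7) now gives $Q\le96Y^2(1+I)\le384Y^2H$. ∎

### E. Proof of Lemma 4

Let $m_e=\tilde\psi_e/\psi_e$. In a row taken from $\psi$, we have $m_e=1$. In a row $x$ taken from $\psi'$, we have $m_e=(1+\omega_e)/(1+\bar\omega_x)$, where $\bar\omega_x=\sum_{e^-=x}\psi_e\omega_e$. In both cases, Lemma 3 gives
$$\sum_{e^-=x}\psi_em_e=1,\qquad|m_e-1|\le9Y,\qquad\sum_{e^-=x}\psi_e(m_e-1)^2\le2\sum_{e^-=x}\psi_e\omega_e^2.$$

Since $18pY<1/2$, Taylor's formula gives $m_e^{2p}\le1+2p(m_e-1)+4p^2(m_e-1)^2$. Hence
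$$B_x:=\sum_{e^-=x}\psi_em_e^{2p}\le1+V_x,\qquad V_x:=8p^2\sum_{e^-=x}\psi_e\omega_e^2.$$

By Lemma 3 and the choice of $Y$, from every starting state the expected sum of $V$ along the $\psi$-walk is at most $3072p^2Y^2H\le1/2$. Expand $\prod(1+V)$ as a sum over increasing tuples of times. By the Markov property, the tuples of length $j$ contribute at most $2^{-j}$ in expectation. Thus
$$\mathbb E\prod B_{e^-}\le2,$$
where $\mathbb E$ refers to the $\psi$-walk started from $\rho/|\rho|$.

The numbers $\psi_em_e^{2p}/B_{e^-}$ are the fractions of another strategy. The probability that its walk terminates equals $\mathbb E\prod(m_e^{2p}/B_{e^-})$, so this expectation is at most $1$. By the Cauchy–Schwarz inequality,
$$\mathbb E\prod m_e^p\le\sqrt2.$$

Now fix an arc $e$, and let $P_e$ be the probability that the $\psi$-walk uses it. Then $|\rho|P_e\le q_e$. The product of the ratios $m$ along a terminating path is its likelihood ratio under $\tilde\psi$ relative to $\psi$. Hölder's inequality therefore gives
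$$\tilde P_e\le2^{1/(2p)}P_e^{1-1/p}.$$
Consider separately the cases $P_e\ge\mathrm e^{-2H}$ and $P_e<\mathrm e^{-2H}$. Since $2H/p=\delta$, both give $P_e^{1-1/p}\le\mathrm e^\delta(P_e+\mathrm e^{-2H})$. The lemma follows from $2^{1/(2p)}\le\mathrm e^\delta$ and $|\rho|\le2$. ∎

### F. Proof of Lemma 5

Let $\chi,\chi'$ be the two strategies, and let $t_x,t'_x\in[\nu,2]$ be their traffic for input $\rho$. The geodesic point with flow $(1-s(\theta))b+s(\theta)b'$ has rows
$$(1-\sigma_x)\chi_x+\sigma_x\chi'_x,\qquad\frac{\sigma_x}{1-\sigma_x}=\mathrm e^\theta\,\frac{t'_x}{t_x}.$$
Start at $\chi$, visit these points for $\theta$ running from $-6H$ to $6H$ in $\lceil12Hh/\delta\rceil$ equal steps, and finish at $\chi'$.

In an intermediate round, each fraction changes by a factor of at most $\mathrm e^{\delta/h}$. Every path has at most $h$ arcs. The flow of a hybrid is thus at most $\mathrm e^\delta$ times that of the geodesic point at the start of the round, which is at most $\max(b_e,b'_e)$.

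In the first round, $\sigma_x\le2\mathrm e^{-3H}$. The walk of any hybrid can therefore be coupled to the $\chi$-walk so that they differ with probability at most $2h\mathrm e^{-3H}$. Its flow on $e$ is at most $b_e+4h\mathrm e^{-3H}\le b_e+\mathrm e^{-2H}$. The last round is symmetric. ∎
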